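\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\ini}{\mathsf{ini}}
\newcommand{\nom}{\mathsf{nom}}
\newcommand{\Mult}{\mathsf{Mult}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\sss}{\mathsf{s}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

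\begin{document}

\title{Closed-Loop Security of Ring-LWE based Encrypted Controllers with Unlimited Recursive Multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encrypted dynamic controllers can avoid bootstrapping by letting the feedback loop suppress their encryption errors. The encrypted measurements then depend on those errors, and the semantic security of the cryptosystem no longer applies. We show that this gap is real, and we close it. First, we give a passive key recovery attack on the Ring Learning With Errors (Ring-LWE) based controller of Jang et al.\ without packing. It applies to every non-nilpotent state matrix, and uses the state and input matrices and a record of the measurements. It succeeds for every plant and every post-processing of the decrypted output, as long as the state does not overflow. For a fixed controller, its cost is polynomial in the ring degree and the modulus. Second, for every stabilizing linear controller with an integer state matrix, we construct an implementation that is secure under Ring-LWE against an honest-but-curious server, even one that chooses the measurements and sees the control inputs. The implementation is computationally indistinguishable from a plaintext controller with white noise, accompanied by independent random strings. It uses one key and a modulus that is quasi-linear in the ring degree and independent of the time horizon. It needs no bootstrapping, re-encryption, or circular security assumption. The only additional traffic is one data-independent ciphertext per time step from the sensor.
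\end{abstract}

\section{Introduction}

Encrypted control lets an untrusted server evaluate a feedback law on ciphertexts \cite{Kogiso15}. For a dynamic controller, the main difficulty is that the state is multiplied recursively, so the errors injected by a lattice based cryptosystem accumulate. Kim, Shim, and Han \cite{Kim23} observed that, for an integer state matrix \cite{Cheon18}, these errors act as disturbances which a stable closed loop rejects. Jang et al.\ \cite{Jang25} brought this principle to the Ring Learning With Errors (Ring-LWE) setting \cite{LPR13}. They showed that only the constant terms of the error polynomials reach the plant, so the other terms may overflow freely. Their design has since been accelerated \cite{Song25} and applied to iterative learning control \cite{Lee26}.

These works prove that the control performance is preserved forever, and rely on the cryptosystem for confidentiality. However, to reject the errors, the plant must respond to them. The sensor therefore encrypts messages that depend on earlier decryption errors, and hence on the secret key. Security under chosen plaintext attacks (IND-CPA) does not cover such messages. Teranishi and Kogiso \cite{Teranishi22} derived a security guarantee for static controllers from IND-CPA, and left open the case of dynamic controllers, including the roles of stability and controllability. The dynamic-key schemes of \cite{Park26} also concern static feedback.

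In cryptography, it is known that approximate decryptions can reveal the key \cite{Li21,Guo24}. The standard remedy adds noise after decryption, scaled to the error of the evaluated circuit \cite{Li22}; see \cite{Ogilvie25} for a reduction of this noise. But an integer state matrix is Schur stable only if it is nilpotent \cite{Schluter22}. In all other cases the worst-case error of the circuit grows without bound, typically exponentially, so no fixed amount of noise covers it. \textit{We are not aware of any earlier closed-loop security proof for a controller that depends on feedback to suppress its error growth.}

In this paper, we first show that the suppression mechanism itself leaks the key. Consider the controller of \cite[Section~III]{Jang25} with a non-nilpotent state matrix. Theorem~\ref{thm:attack} recovers the key from the ciphertexts, the state and input matrices, and a record of the plaintext measurements. For a fixed controller, the cost is polynomial in the ring degree $N$ and the modulus $q$. The attacker sees no decryption result and has no model of the plant. Any feedback that keeps the state from overflowing has to cancel the multiplication errors, and this forces them into the measurements. Thus no rounding or noise flooding at the actuator can stop the attack while keeping the controller functional.

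Our main result, Theorem~\ref{thm:secure}, is that unlimited recursion can nevertheless be made secure under Ring-LWE alone, against a server that follows the protocol. The server may choose all measurements adaptively and see all control inputs. It still cannot distinguish the proposed controller from a plaintext controller with white noise whose ciphertexts are independent random strings. No parameter depends on the time horizon. For a fixed plant and a fixed stabilizing controller with an integer state matrix, the control error stays below $\epsilon$ forever with $q=\tilde O(N/\epsilon)$, the same order as in \cite{Jang25}. The encrypted state is never refreshed, and its errors are still suppressed only by the plant. We do not treat the packed variant of \cite{Jang25} or servers that tamper with ciphertexts.

Both results come from control theory. The attack uses the interpolation constraint that an unstable pole imposes on a stable loop (cf.\ \cite{Freudenberg85}), followed by a correlation estimate in the spirit of \cite{Bootle18}. The security reduction runs a \textit{virtual deadbeat controller} on errors that it does not know. This replaces their unbounded accumulation by a finite impulse response, and works because the non-constant terms can be overwritten with uniform noise. We combine it with three existing ideas: Gaussian hints \cite{KLSS23,Lai25}, the linear simulation of key-dependent messages \cite{ACPS09}, and integral Gram roots \cite{Ducas20}, of which we need an online version.

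Section~\ref{sec:prelim} describes the cryptosystem and defines closed-loop security. Section~\ref{sec:attack} presents the attack, and Section~\ref{sec:secure} presents the secure controller. Section~\ref{sec:conclusion} concludes, and the longer proofs are in the Appendix.

\textit{Notation:} We write $\Z_q:=\Z\cap[-q/2,q/2)$, and $a\bmod q$ for the representative in this set. Rounding is $\lceil a\rfloor:=\lfloor a+1/2\rfloor$. The symbols $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ denote the (induced) infinity, one, and Euclidean norms, and $[a;b]$ stacks $a$ on $b$. Polynomials are identified with their coefficient vectors. The discrete Gaussian $\cD_\varsigma$ gives $k\in\Z$ a probability proportional to $\exp(-k^2/(2\varsigma^2))$. Distances between distributions are in total variation, and $\tilde O$ hides logarithmic factors.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

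\subsection{Ring-LWE based cryptosystem}

Let $N$ be a power of two, $R:=\Z[X]/\langle X^N+1\rangle$, and $R_q:=R/qR$. For $\mathrm a\in R$, define $\mathrm a^*:=[\mathrm a_0;-\mathrm a_{N-1};\cdots;-\mathrm a_1]$. Then $\mathrm a^{**}=\mathrm a$, and the constant term of a product is
\begin{equation}\label{eq:star}
(\mathrm a\cdot\mathrm b)_0=\langle\mathrm a^*,\mathrm b\rangle .
\end{equation}
We use the following scheme \cite{LPR13,Chillotti16}, as in \cite{Jang25}. Ciphertexts are in bold type and are computed modulo $q$.
\begin{itemize}
\item (Key and errors) The key $\sk\in R$ and all errors are drawn from a distribution $\psi$ whose coefficients are bounded by $\sigma$.
\item (Encryption) $\Enc(\mathrm m):=[\sk\cdot\mathrm a+\mathrm m+\mathrm e;\mathrm a]\in R_q^2$, with uniform $\mathrm a\in R_q$ and an error $\mathrm e$.
\item (Decryption) $\Dec([\mathrm b;\mathrm a]):=\mathrm b-\sk\cdot\mathrm a$. Its constant term is denoted by $\Dec_0$.
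\item (Decomposition) Let $\nu\ge2$ be a power of two with $\nu^{d-1}<q\le\nu^d$. Write $c\in\Z_q$ as $\sum_{l=0}^{d-1}\omega_l(c)\nu^l$ with $\omega_l(c)\in\Z_\nu$ for $l<d-1$. Then $|\omega_l(c)|\le\nu/2$ for all $l$. Coefficient-wise, $\mathsf D(\cc):=[\omega_0(\cc);\cdots;\omega_{d-1}(\cc)]\in R^{2d}$.
\item (External product) $\Enc'(\mathrm m):=\mathrm m\,\mathcal G+[\Enc(0)\ \cdots\ \Enc(0)]$, where $\mathcal G:=[1\ \nu\ \cdots\ \nu^{d-1}]\otimes I_2$. The product is $\CC\boxdot\cc:=\CC\,\mathsf D(\cc)$.
\end{itemize}
These operations extend to vectors and matrices as usual. We call the $2d$ encryptions of zero in $\Enc'(\mathrm m)$ its \textit{masks}. If their errors are $\mathrm e_1,\dots,\mathrm e_{2d}$, then $\mathcal G\,\mathsf D(\cc)=\cc$ gives
\begin{equation}\label{eq:mult}
\Dec(\Enc'(\mathrm m)\boxdot\cc)=\mathrm m\cdot\Dec(\cc)+\textstyle\sum_{k=1}^{2d}\mathrm e_k\cdot\mathsf D(\cc)_k \mod q .
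\end{equation}
The last sum is bounded by $\sigma_{\Mult}:=dN\sigma\nu$.

The decisional Ring-LWE problem with $Q$ samples and width $\varsigma$ is to distinguish $Q$ uniform elements of $R_q^2$ from $Q$ encryptions of zero under one random key, with error coefficients drawn from $\cD_\varsigma$. The advantage of an algorithm $\mathcal B$ is denoted by $\Adv_{Q,\varsigma}(\mathcal B)$. As is customary, we treat Gaussian sampling as exact.

\subsection{Problem formulation}

Consider a plant and a controller
\begin{equation}\label{eq:nominal}
\begin{aligned}
x_p(t+1)&=A_px_p(t)+B_pu_p(t), & y_p(t)&=C_px_p(t),\\
x_c(t+1)&=Fx_c(t)+\sss Gy_p(t), & u_p(t)&=\sss Hx_c(t),
\end{aligned}
\end{equation}
whose interconnection is Schur stable. Here $F\in\Z^{n\times n}$, $G\in\Z^{n\times p}$, $H\in\Z^{m\times n}$, $1/\sss\in\N$, and $x_c(0)\in\Q^n$. This is the setting of \cite{Jang25}, with the denominators of the gains factored out. Let $u^{\nom}(t)$ be the plant input in \eqref{eq:nominal}. An encrypted controller works with integer signals $y(t)$ and $u(t)$, related to the physical ones by
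\begin{equation}\label{eq:scale}
y(t)=\lceil y_p(t)/\rr\rfloor/\LL,\qquad u_p(t)=\rr\sss^2\LL\,u(t),\qquad x^{\ini}=x_c(0)/(\rr\sss\LL),
\end{equation}
where $1/\rr,1/\LL\in\N$ are such that $x^{\ini}\in\Z^n$. The controller of \cite[Section~III]{Jang25} is
\begin{equation}\label{eq:static}
\xx(t+1)=\mathbf F\boxdot\xx(t)+\mathbf G\boxdot\yy(t),\qquad \uu(t)=\mathbf H\boxdot\xx(t),
\end{equation}
with $\xx(0)=\Enc(x^{\ini})$, $\yy(t)=\Enc(y(t))$, and $u(t)=\Dec_0(\uu(t))$. The ciphertexts $\mathbf F=\Enc'(F)$, $\mathbf G=\Enc'(G)$, and $\mathbf H=\Enc'(H)$ are generated once. The sensor and the actuator hold $\sk$.

We define security by comparison with a trusted party that runs the noisy plaintext controller
\begin{equation}\label{eq:ideal}
\begin{aligned}
x(t+1)&=Fx(t)+G\big(y(t)+e(t)+w(t)\big)+\delta^x(t),\qquad x(0)=x^{\ini}+e^{\ini},\\
u(t)&=Hx(t)+\delta^u(t)+v(t) \mod q .
\end{aligned}
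\end{equation}

\begin{definition}\label{def:security}
In the \textit{real experiment}, an adversary $\mathcal A$ chooses a controller and receives every ciphertext sent to the server. For $t=0,\dots,T-1$, it adaptively chooses $y(t)\in\Z^p$, and receives $\yy(t)$ and the output $u(t)$ of the actuator. The server's computation is performed honestly. In the \textit{ideal experiment}, the ciphertexts sent to the server are replaced by independent uniform elements, and $u(t)$ is computed by \eqref{eq:ideal}. There, all noise terms have fixed distributions and are independent of each other and of the ciphertexts. The advantage $\Adv_T(\mathcal A)$ is the absolute difference between the probabilities that $\mathcal A$ outputs $1$ in the two experiments. \hfill$\square$
\end{definition}

The adversary plays both the server and the plant, which may be nonlinear or unstable. Hence a small advantage means that the ciphertexts add nothing to whatever the server may learn about the physical signals by other means.

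Given $\epsilon>0$, we seek an encrypted controller with fixed parameters such that
\begin{itemize}
\item the encrypted state is updated recursively, and is never bootstrapped, reset, or re-encrypted;
\item $\|u_p(t)-u^{\nom}(t)\|\le\epsilon$ for all $t\ge0$;
\item $\Adv_T(\mathcal A)$ is negligible in $N$ for every polynomial $T$ and every polynomial-time $\mathcal A$.
\end{itemize}

\section{Key Recovery from Error Suppression}\label{sec:attack}

This section shows that the third requirement cannot be met by \eqref{eq:static} with a polynomial modulus and a non-nilpotent $F$, whatever the actuator does with its decryptions.

\subsection{Attack design}

We allow a more general loop than that of \cite{Jang25}. The sensor sends
\begin{equation}\label{eq:sensor}
\yy_i(t)=[\sk\cdot\mathrm a^{(i)}(t)+y_i(t)+\mathrm w^{(i)}(t);\ \mathrm a^{(i)}(t)],\qquad i=1,\dots,p .
\end{equation}
The $\mathrm a^{(i)}(t)$ are fresh and uniform. The $\mathrm w^{(i)}(t)$ are fresh independent samples from any fixed distribution on $R$, so they may include a dither. Their constant terms form a vector $w(t)$, and we assume $\|w(t)\|\le\bar w$. The measurement $y(t)\in\Z^p$ may be \textit{any} function of the key, the earlier ciphertexts, and external randomness. This covers every plant, quantizer, and actuator, as well as re-encryption of the output as an additional input.

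By \eqref{eq:mult}, $\Dec_0(\xx(t))=x(t)\bmod q$ for the integer sequence
\begin{equation}\label{eq:lift}
x(t+1)=Fx(t)+G(y(t)+w(t))+\delta(t),\qquad x(0)=\Dec_0(\xx(0)),
\end{equation}
where $\delta(t)$ collects the constant terms of the multiplication errors. Fix a number
\[
S\ge(n+p)\sigma_{\Mult}+\|G\|\bar w .
\]
The only property of the loop that we use is $\|x(t)\|\le S$. For the design of \cite{Jang25}, the proof of Lemma~1 there gives this for all $t$, with $S=q/2$.

Suppose that $F$ is not nilpotent. The product of its nonzero eigenvalues is a nonzero integer, so there are $\lambda\in\mathbb C$ and $\phi\in\mathbb C^n$ with
\[
\phi^\top F=\lambda\phi^\top,\qquad|\lambda|\ge1,\qquad\|\phi\|_1=1 .
\]
Let $\gamma\in(0,1]$ be the least nonzero value of $|\phi^\top z|$ over $z\in\Z^n$ with $\|z\|\le2\sigma$. The lattice $\{z\in\Z^n:\phi^\top z=0\}$ has rank less than $n$. Choose $\pi\in\Z^n$ orthogonal to it, with entries whose greatest common divisor is one.

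To see the idea, let $|\lambda|>1$. A bounded solution of \eqref{eq:lift} must satisfy
\[
\textstyle\sum_{k\ge0}\lambda^{-k}\phi^\top Gy(t+k)=-\lambda\phi^\top x(t)-\sum_{k\ge0}\lambda^{-k}\phi^\top\big(Gw(t+k)+\delta(t+k)\big).
\]
The left-hand side is known to the attacker. On the right-hand side, essentially only $\delta(t)$ is correlated with the public digits of $\yy(t)$, and the correlation is given by the errors of the masks of $\mathbf G$.

To isolate one digit, partition $\Z$ into the blocks $\nu k+\Z_\nu$, $k\in\Z$. For $c\in\Z_q$, let $\tau(c):=\omega_0(c)+1/2$ if the block of $c$ lies in $\Z_q$, and $\tau(c):=0$ otherwise. The higher digits are constant on each block. Hence, for $q\ge4\nu$ and uniform $c$,
\begin{equation}\label{eq:tau}
\E[\tau]=0,\qquad \E[\tau\omega_l]=0\ \ (l\ge1),\qquad V:=\E[\tau\omega_0]\ge\Big(1-\frac{2\nu}{q}\Big)\frac{\nu^2-1}{12}\ge\frac{\nu^2}{32}.
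\end{equation}
Let $a_j(t)$ be the $j$-th coefficient of $\mathrm a^{(1)}(t)$. Write the second column of $\Enc'(G_{i,1})$ as $[\mathrm b'_i;\mathrm a'_i+G_{i,1}]$, where $\mathrm b'_i=\sk\cdot\mathrm a'_i+\mathrm e'_i$. For a window length $K$, set $r_K:=0$ and, for $0\le k<K$,
\[
r_k:=\lambda^{-k}\ \text{ if }|\lambda|>1,\qquad r_k:=\lambda^{-k}(1-k/K)\ \text{ if }|\lambda|=1 .
\]

\medskip\noindent\textbf{Algorithm 1} (Key recovery). The inputs are $F$, $G$, $\mathbf G$, and $(y(t),\yy(t))$ for $0\le t<T+K$.
\begin{enumerate}
\item Compute $Y(t):=\sum_{k=0}^{K-1}r_k\phi^\top Gy(t+k)$ for $0\le t<T$.
\item For $0\le j<N$, compute $\hat\theta_j:=-(VT)^{-1}\sum_{t=0}^{T-1}\tau(a_j(t))Y(t)$.
\item For each $j$, find $\hat E_j\in\Z^n$ with $\|\hat E_j\|\le\sigma$ that minimizes $|\phi^\top\hat E_j-\hat\theta_j|$.
\item Define $\hat{\mathrm e}\in R$ by $(\hat{\mathrm e}^*)_j=\pi^\top\hat E_j$, and return $(\sum_i\pi_i\mathrm b'_i-\hat{\mathrm e})(\sum_i\pi_i\mathrm a'_i)^{-1}\in R_q$.
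\end{enumerate}

\subsection{Analysis of the attack}

The ciphertext $\yy(t)$ also affects all later errors through the encrypted state. The next lemma shows that this effect does not bias the estimate. Fix the key and the errors of all masks. Let $\cF_t$ be generated by the initial ciphertexts, the external randomness, and the sensor's randomness before time $t$. Then $\xx(t)$ and $y(t)$ are $\cF_t$-measurable.

\begin{lemma}\label{lem:mix}
Let $q\ge\sigma^2N$ be prime and $\sk\ne0$. With probability at least $1-nN^2q^{2-N/8}$ over $\mathbf G$, the following holds for all $t$ and $j$, and every coefficient $c$ of $\xx(t+1)$. Given $\cF_t$, the pair $(a_j(t),c)$ is within distance $q^{-N/8}$ of uniform on $\Z_q^2$. \hfill$\square$
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:mix}. \hfill$\blacksquare$

\begin{theorem}\label{thm:attack}
Consider \eqref{eq:static} with the sensor \eqref{eq:sensor}. Suppose that $F$ is not nilpotent, $q\ge\max\{\sigma^2N,4\nu\}$ is prime, and $\sk$ has at least two nonzero coefficients. For $\alpha\in(0,1/2)$, let $\beta:=S/(\gamma\nu)$, $\Lambda:=\ln(N\beta/\alpha)$, and
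\[
K:=\begin{cases}\lceil c_\lambda\Lambda\rceil,&|\lambda|>1,\\ \lceil c_\lambda\beta^2\Lambda\rceil,&|\lambda|=1,\end{cases}
\qquad T:=\lceil c_\lambda K^2\beta^2\Lambda\rceil,
\]
where $c_\lambda$ is a sufficiently large constant depending only on $\lambda$. If $T\le q^{N/4}$, then
\[
\Pr\big[\,\|x(t)\|\le S\text{ for all }t\le T+K,\text{ and Algorithm 1 does not return }\sk\,\big]\le\alpha+\frac Nq+nN^2q^{2-N/8}.
\]
\hfill$\square$
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:attack}. \hfill$\blacksquare$

For a fixed $F$, we can take $1/\gamma=O(\sigma^{n-1})$. Indeed, choose $\phi$ proportional to a vector $\tilde\phi$ over $\Z[\lambda]$. A nonzero $\tilde\phi^\top z$ is an algebraic integer, so its norm is at least one in absolute value, while its other conjugates are $O(\sigma)$. Thus $\beta=O(q\sigma^{n-1})$ for $S=q/2$. The record has length $\tilde O(\beta^2)$ if $|\lambda|>1$, and $\tilde O(\beta^6)$ if $|\lambda|=1$, as for an integrator. The running time is polynomial in $N$ and $q$, and the condition $T\le q^{N/4}$ holds for large $N$.

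\begin{remark}
The hypothesis on $F$ cannot be dropped. If $F^n=0$, the error in $\Dec_0(\uu(t))$ is bounded, while its message is a multiple of $1/\LL$. For small $\LL$ and in the absence of overflow, the actuator can round the error away. The plant then sees a function of the plaintexts alone, so an IND-CPA adversary can simulate the loop. \hfill$\square$
\end{remark}

\begin{remark}
With fine scale factors, $\beta$ is large and the record is very long. We do not claim a practical break of the parameters simulated in \cite{Jang25}. Theorem~\ref{thm:attack} excludes a guarantee for an unlimited horizon, and it points to the cause: the same masks are used forever. \hfill$\square$
\end{remark}

\section{Encrypted Controller with Closed-Loop Security}\label{sec:secure}

We modify \eqref{eq:static} in four ways. The masks are replaced periodically. The server whitens the multiplication errors. The sensor and the actuator add dithers. Finally, the sensor fills the non-constant terms of its messages with uniform noise. In this section $q$ need not be prime.

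\subsection{Whitening algorithm}

By \eqref{eq:star} and \eqref{eq:mult}, the constant term of a multiplication error is the inner product of secret errors with a public digit vector. Its distribution therefore depends on the ciphertexts. We remove this dependence by extending successive digit vectors to orthogonal integer vectors of equal length. Unlike in \cite{Ducas20}, each vector must be extended before the next one is known.

Let $M:=2d(n+p)N$, and let $\ell\ge8$ be the least integer such that
\[
B:=2^\ell>M\nu^2/4+N .
\]
Choose a period $P\in\N$ with $2P\ell\le N$, and put $g:=[1;2;\cdots;2^{\ell-1}]$. We use two maps on the integers.
\begin{itemize}
\item For $|a|<B$, $\mathsf{bin}(a)\in\{0,\pm1\}^\ell$ is the binary expansion of $|a|$ times the sign of $a$. Thus $\langle g,\mathsf{bin}(a)\rangle=a$.
\item For $0\le a\le B^2$, $\mathsf{sq}(a)\in\Z^\ell$ satisfies $\|\mathsf{sq}(a)\|_2^2=a$, and is found by repeatedly removing the largest square. Each removal leaves at most $2\sqrt a$. So the remainder is at most $7$ after $\lceil\log_2\ell\rceil+1$ steps, and at most $\lceil\log_2\ell\rceil+5\le\ell$ squares are used.
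\end{itemize}

\medskip\noindent\textbf{Algorithm 2} (Whitening). The inputs $D_1,\dots,D_P\in\Z^M$, with $\|D_i\|\le\nu/2$, arrive one at a time. Upon receiving $D_i$:
\begin{enumerate}
\item For $j=1,\dots,i-1$ in order, set $z_{i,j}:=\mathsf{bin}\big(-\langle D_i,D_j\rangle-\sum_{k<j}\langle z_{i,k},z_{j,k}\rangle\big)$.
\item Set $z_{i,i}:=g$, and $z_{i,j}:=0\in\Z^\ell$ for $j>i$.
\item Set $o_{i,i}:=\mathsf{sq}\big(B^2-\|D_i\|_2^2-\sum_j\|z_{i,j}\|_2^2\big)$, and $o_{i,j}:=0\in\Z^\ell$ for $j\ne i$.
\item Return $z_i:=[z_{i,1};\cdots;z_{i,P};o_{i,1};\cdots;o_{i,P};0]\in\Z^N$.
\end{enumerate}
\medskip

Fix a tail parameter $\kappa\ge2$ and a width $\varsigma$ such that
\begin{equation}\label{eq:width}
\varsigma\ge\kappa\sqrt{P\ell+5}\,/\,6 .
\end{equation}

\begin{lemma}\label{lem:white}
Algorithm 2 is well defined for every input, and the matrix $W$ with rows $W_i^\top$, where $W_i:=[D_i;z_i]$, has the following properties.
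\begin{enumerate}
\item $WW^\top=B^2I_P$, and $\|W_i\|_1\le(2+\sqrt\ell)B$ for all $i$.
\item If $f\sim\cD_\varsigma^{M+N}$, then $Wf$ is within distance $8(M+N)e^{-\kappa^2/2}$ of $\cD_{B\varsigma}^P$. \hfill$\square$
\end{enumerate}
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:white}. \hfill$\blacksquare$

\subsection{Encrypted controller design}

We first choose coordinates in which every integer state can be driven to zero by integer inputs.

\begin{proposition}\label{prop:deadbeat}
After a rational change of coordinates in \eqref{eq:nominal} that keeps $F$, $G$, and $H$ integer, there exist $U_0,\dots,U_{n-1}\in\Z^{p\times n}$ such that
\begin{equation}\label{eq:deadbeat}
\Phi_0:=I_n,\qquad\Phi_{k+1}:=F\Phi_k+GU_k\qquad\text{yield}\qquad\Phi_n=0 .
\end{equation}
\hfill$\square$
\end{proposition}

\textit{Proof:} The lattice $\Omega:=\sum_{k<n}F^kG\Z^p$ is $F$-invariant by the Cayley--Hamilton theorem. The map induced by $F$ on $\Q^n/\Q\Omega$ has a monic integer characteristic polynomial, by Gauss's lemma. Its roots are the uncontrollable eigenvalues of $(F,G)$. These are closed-loop eigenvalues, so they lie in the open unit disk, and hence are all zero. Therefore $bF^n\Z^n\subset\Omega$ for some $b\in\N$. The lattice $\Omega':=\Omega+b\Z^n\subset\Z^n$ has full rank, is $F$-invariant, contains $G\Z^p$, and satisfies $F^n\Omega'\subset\Omega$. In a basis of $\Omega'$, the three matrices are integer, and the last inclusion gives $F^n=-\sum_{k<n}F^{n-1-k}GU_k$ with integer $U_k$. \hfill$\blacksquare$

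Fix a public number $\Gamma$. We call a controller, given together with its matrices $U_k$, \textit{admissible} if it satisfies \eqref{eq:deadbeat} and
\begin{equation}\label{eq:gamma}
(1+\|G\|_2)\Big(1+\textstyle\sum_{k=0}^{n-1}\big(\|U_k\|_2+\|H\Phi_k\|_2\big)\Big)\le\Gamma .
\end{equation}
The matrices $U_k$ are used only in the analysis.

Error coefficients are drawn from $\cD_\varsigma$, conditioned to be at most $\sigma:=\kappa\varsigma$ in absolute value. A \textit{dither} is obtained by drawing a centered normal variable with standard deviation
\[
\varsigma_{\mathsf d}:=2\Gamma B\varsigma,
\]
conditioned to be at most $\kappa\varsigma_{\mathsf d}$ in absolute value, and rounding it.

Time is divided into epochs $kP\le t<(k+1)P$. For each $k\ge0$, let $\mathcal L_k$ be an $(n+m)\times(2d(n+p)+1)$ array of fresh encryptions of zero. It consists of $J:=(n+m)(2d(n+p)+1)$ masks. Define
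\[
\Theta:=\begin{bmatrix}F&G\\H&0\end{bmatrix},\qquad \CC_k:=[\,\Theta\otimes\mathcal G\ \ \ 0\,]+\mathcal L_k ,
\]
which is $\Enc'(\Theta)$ with one more column of masks. Offline, the server receives $\CC_0$ and $\xx(0):=\Enc(x^{\ini})$, and the sensor receives $\mathcal L_0$. The online procedure is as follows.

\begin{subequations}\label{eq:secure}
\begin{itemize}
\item (Sensor) At time $t$, draw dithers $w(t)\in\Z^p$ and a uniform $\rho(t)\in R_q^p$ with zero constant terms, and send
\begin{equation}
\yy(t):=\Enc\big(y(t)+w(t)+\rho(t)\big).
\end{equation}
During epoch $k$, also generate $\mathcal L_{k+1}$ and send $\mathcal L_{k+1}-\mathcal L_k$. The server adds this to $\CC_k$ to obtain $\CC_{k+1}$.
\item (Server) Compute $D(t):=\mathsf D([\xx(t);\yy(t)])$. Feed $D(t)^*\in\Z^M$ to Algorithm 2, which restarts at each epoch, and call its output $z(t)$. Here ${}^*$ acts on each polynomial. In epoch $k$, compute
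\begin{equation}
[\xx(t+1);\uu(t)]:=\CC_k\,[D(t);z(t)^*].
\end{equation}
\item (Actuator) Draw dithers $v(t)\in\Z^m$, and output
\begin{equation}
u(t):=\Dec_0(\uu(t))+v(t)\mod q .
\end{equation}
\end{itemize}
\end{subequations}
The sensor receives nothing from the server or the actuator, and needs neither the controller matrices nor the state. The mask updates are independent of all data and can be precomputed.

\subsection{Performance and security analysis}

Let $W(t):=[D(t)^*;z(t)]$, and let $f_{k,i}\in\Z^{M+N}$ collect the error coefficients of the $i$-th row of $\mathcal L_k$. Let $e^{\ini}$ and $e(t)$ be the constant terms of the errors of $\xx(0)$ and $\yy(t)$. By \eqref{eq:star} and \eqref{eq:mult}, the output of \eqref{eq:secure} obeys \eqref{eq:ideal} exactly, with
\begin{equation}\label{eq:delta}
[\delta^x(t);\delta^u(t)]_i=\langle W(t),f_{k,i}\rangle\qquad\text{for }t\text{ in epoch }k .
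\end{equation}
In particular, $\rho(t)$ does not enter \eqref{eq:ideal}. This is the decoupling of non-constant terms found in \cite{Jang25}, and the performance analysis follows that work. By Lemma~\ref{lem:white}, the vectors $e^{\ini}$, $e(t)+w(t)$, $\delta^x(t)$, and $\delta^u(t)+v(t)$ are always bounded by
\[
\Delta:=(2+\sqrt\ell+2\Gamma)B\sigma+1 .
\]

\begin{proposition}\label{prop:performance}
There is a constant $c_0$, depending only on \eqref{eq:nominal}, with the following property. If $\rr\le\epsilon/c_0$, $\LL\le1/\Delta$, and $q>2c_0/(\rr\LL)$, then the plant controlled by \eqref{eq:scale} and \eqref{eq:secure} satisfies $\|u_p(t)-u^{\nom}(t)\|\le\epsilon$ for all $t\ge0$. \hfill$\square$
\end{proposition}

\textit{Proof:} First omit the modulo operation in \eqref{eq:ideal}. With $x_c:=\rr\sss\LL x$, the loop is \eqref{eq:nominal} with perturbations of size $O(\rr+\rr\LL\Delta)=O(\rr)$ in the initial state, the state update, and the output. By stability, there is $c_0$ such that $\|u_p(t)-u^{\nom}(t)\|\le c_0\rr$ and $\|u_p(t)\|\le c_0\sss^2$ for all $t$. Then $\|u(t)\|\le c_0/(\rr\LL)<q/2$, so by induction the modulo operation never acts. \hfill$\blacksquare$

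We turn to security. A reduction has to produce $u(t)$ without the key, although $u(t)$ contains each past error multiplied by a power of $F$. It can afford only a bounded amount of information about the errors, in the following sense.

\begin{lemma}\label{lem:hint}
Let $\bar e\sim\cD_\varsigma^{QN}$ and $A>0$. An algorithm receives either $Q$ encryptions of zero with errors $\bar e$, or $Q$ uniform elements of $R_q^2$ independent of $\bar e$. It adaptively submits vectors $c_1,c_2,\dots$ that always satisfy $\sum_ic_ic_i^\top\preceq A^2I$. For each, it receives $\langle c_i,\bar e\rangle$ plus independent centered normal noise with standard deviation $2A\varsigma$. Then its advantage in distinguishing the two cases is at most $\Adv_{Q,\varsigma/2}(\mathcal B)+6QNe^{-\kappa^2/2}$, where $\mathcal B$ runs the algorithm once with polynomial overhead. \hfill$\square$
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:hint}. \hfill$\blacksquare$

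Asking for the accumulated error would make $A$ grow with $T$. Our reduction instead regards part of the sensor's dither as a deadbeat input that cancels each error within $n$ steps. It then needs only the rest of the dither and a short transient of each error, and $A=\Gamma B$ suffices for every horizon.

\begin{theorem}\label{thm:secure}
Consider the controller \eqref{eq:secure} under \eqref{eq:width}. In the ideal experiment, let the entries of $e^{\ini}$ and $e(t)$ follow $\cD_\varsigma$, those of $\delta^x(t)$ and $\delta^u(t)$ follow $\cD_{B\varsigma}$, and those of $w(t)$ and $v(t)$ be roundings of $\mathcal N(0,\varsigma_{\mathsf d}^2)$. Let $T$ be any multiple of $P$, and $Q:=n+(p+J/P)T$. For every adversary $\mathcal A$ of Definition~\ref{def:security} that chooses an admissible controller,
\[
\Adv_T(\mathcal A)\le\Adv_{Q,\varsigma/2}(\mathcal B)+18\,QNe^{-\kappa^2/2},
\]
where the Ring-LWE distinguisher $\mathcal B$ runs $\mathcal A$ once with polynomial overhead. \hfill$\square$
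\end{theorem}

\textit{Proof:} See Appendix~\ref{app:secure}. \hfill$\blacksquare$

The proof works for any key distribution, provided that the Ring-LWE problem uses the same one. We can now meet all three requirements.

\begin{corollary}\label{cor:main}
Fix the stable loop \eqref{eq:nominal} and $\nu$, and let $N^{-O(1)}\le\epsilon\le1$. For large $N$, there is $q_0=\tilde O(N/\epsilon)$ such that, for every polynomially bounded $q\ge q_0$, the parameters of \eqref{eq:secure} can be chosen with the following properties.
\begin{enumerate}
\item $\|u_p(t)-u^{\nom}(t)\|\le\epsilon$ for all $t\ge0$.
\item Each time step takes $\tilde O(N)$ operations, and the sensor sends $p+1$ ciphertexts.
\item If decisional Ring-LWE is hard for these parameters, then $\Adv_T(\mathcal A)$ is negligible for every polynomial $T$ and every polynomial-time $\mathcal A$ that chooses an admissible controller. \hfill$\square$
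\end{enumerate}
\end{corollary}

\textit{Proof:} Apply Proposition~\ref{prop:deadbeat} and fix $\Gamma$ by \eqref{eq:gamma}. Take $\kappa=\log_2N$, $P=J$, and equality in \eqref{eq:width}. Since $d$, $\ell$, and $J$ are $O(\log N)$, we have $2P\ell\le N$ for large $N$, and $\Delta=\tilde O(N)$. Proposition~\ref{prop:performance} gives the first claim, with $1/\rr=O(1/\epsilon)$ and $1/\LL=O(\Delta)$. A time step costs $O(J)$ ring multiplications and $O(PM)$ integer operations, and the $J$ mask updates are spread over $P=J$ steps. The last claim follows from Theorem~\ref{thm:secure}, since $e^{-\kappa^2/2}$ is negligible. \hfill$\blacksquare$

\begin{remark}
The dithers are measured in the integer units of the message, so their physical effect is absorbed by $\LL$, like that of the encryption errors. The price is a larger modulus. It is of the same order in $N$ and $\epsilon$ as in \cite{Jang25} up to logarithmic factors, but $\Gamma$ and the change of coordinates can make the constant large. We have not optimized these constants or implemented the scheme. \hfill$\square$
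\end{remark}

\section{Conclusions}\label{sec:conclusion}

With fixed parameter ciphertexts and a non-nilpotent state matrix, a loop that suppresses the error growth also writes the errors into its measurements. This yields a known plaintext key recovery whose cost, for a fixed controller, is polynomial in the ring degree and the modulus. We have shown that error suppression by feedback is nevertheless compatible with security under Ring-LWE against an honest-but-curious server, with one key and parameters independent of the horizon. The property that makes the proof work is deadbeat controllability over the integers. Packed controllers, whose automorphism keys raise a separate question of circular security, and practical parameter sets remain to be studied.

\appendix

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

The integer matrix of multiplication by $\sk$ has a nonzero determinant, since $X^N+1$ is irreducible over $\Q$. By Hadamard's inequality, its absolute value is at most $(\sigma\sqrt N)^N\le q^{N/2}$. If the matrix has nullity $k$ modulo $q$, then $q^k$ divides the determinant. So the kernel of multiplication by $\sk$ in $R_q$ has at most $q^{N/2}$ elements.

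Given $\cF_t$ and $\yy_2(t),\dots,\yy_p(t)$, the coefficient $c$ is a constant plus a coefficient of $\Enc'(G_{i,1})\boxdot\yy_1(t)$ for some $i$. It suffices to treat the latter coefficient. Write $\mathrm a:=\mathrm a^{(1)}(t)$, and let $\mathrm g_0,\dots,\mathrm g_{d-1}$ be the uniform parts of the masks of $\Enc'(G_{i,1})$ that multiply the digits of $\mathrm a$. Fix the other masks, and fix values of $y_1(t)\bmod q$, $\mathrm w^{(1)}(t)$, and $a_j(t)$. The coefficient then has the form
\[
h(\mathrm a)=h_0(\mathrm a)+\Big(\textstyle\sum_l\mathrm g_l\cdot\mathrm u\cdot\omega_l(\mathrm a)\Big)_k \mod q
\]
for some index $k$, where $\mathrm u\in\{1,\sk\}$ and $h_0$ does not depend on the $\mathrm g_l$.

We use the collision argument of the leftover hash lemma. If $\sk\cdot\mathrm a\ne\sk\cdot\tilde{\mathrm a}$, then $\mathrm u\cdot(\omega_l(\mathrm a)-\omega_l(\tilde{\mathrm a}))\ne0$ in $R_q$ for some $l$. As $q$ is prime, $h(\mathrm a)=h(\tilde{\mathrm a})$ then has probability $1/q$ over the $\mathrm g_l$. For independent uniform $\mathrm a$ and $\tilde{\mathrm a}$ with the prescribed $j$-th coefficient, $\sk\cdot\mathrm a=\sk\cdot\tilde{\mathrm a}$ has probability at most $q^{N/2}/q^{N-1}$. So the mean collision probability of $h(\mathrm a)$ is at most $1/q+q^{1-N/2}$. By the Cauchy--Schwarz inequality, the mean distance of $h(\mathrm a)$ from uniform is at most $q^{1-N/4}/2$.

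Average over $\mathrm w^{(1)}(t)$ and $a_j(t)$. Then sum over the $q$ values of $y_1(t)$, the $N$ indices $j$, and the $2nN$ coefficients $c$. The resulting sum of distances does not depend on $t$, and its mean over $\mathbf G$ is at most $nN^2q^{2-N/4}$. Markov's inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:attack}}\label{app:attack}

Fix $\mathbf G$ for which the conclusion of Lemma~\ref{lem:mix} holds. Put
\[
\chi(t):=\phi^\top x(t),\qquad \eta(t):=\phi^\top(Gw(t)+\delta(t)),\qquad \tau_j(t):=\tau(a_j(t)).
\]
Then $|\eta(t)|\le S$. For each $j$, the $\tau_j(t)$ are independent, centered, and bounded by $\nu/2$. By \eqref{eq:lift}, $\phi^\top Gy(t)=\chi(t+1)-\lambda\chi(t)-\eta(t)$. Summation by parts gives
\begin{equation}\label{eq:parts}
Y(t)=-\lambda\chi(t)+\sum_{k=1}^Kr'_k\chi(t+k)-\sum_{k=0}^{K-1}r_k\eta(t+k),\qquad r'_k:=r_{k-1}-\lambda r_k .
\end{equation}
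Here $r_0=1$ and $|r_k|\le1$. Moreover, $\|r'\|_2=|\lambda|^{1-K}$ if $|\lambda|>1$, and $\|r'\|_2=K^{-1/2}$ if $|\lambda|=1$. Let $E_j\in\Z^n$ have the entries $((\mathrm e'_i)^*)_j$ for $i=1,\dots,n$, and let $\theta_j:=\phi^\top E_j$. We show that $\hat\theta_j$ is close to $\theta_j$.

\textit{Step 1: Conditional means.} Let $c_i(t)$ run over the $2(n+p)N$ coefficients of $[\xx(t);\yy(t)]$. By \eqref{eq:star} and \eqref{eq:mult},
\[
\phi^\top\delta(t)=\textstyle\sum_ih_i(c_i(t)),\qquad\sum_i\max|h_i|\le(n+p)\sigma_{\Mult},
\]
where each $h_i$ is a fixed linear combination of $\omega_0,\dots,\omega_{d-1}$. In the function attached to $a_j(t)$, the weight of $\omega_0$ is $\theta_j$.

Given $\cF_t$, each coefficient of $\yy(t)$ other than $a_j(t)$ is uniform and independent of $a_j(t)$. For a coefficient of the first component of $\yy_1(t)$, this holds because $\sk$ has two nonzero coefficients, so that it involves some $a_{j'}(t)$, $j'\ne j$, with an invertible weight. Also, $\xx(t)$ is $\cF_t$-measurable and $w(t)$ is independent of $a_j(t)$. Hence \eqref{eq:tau} gives
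\begin{equation}\label{eq:mean0}
\E[\tau_j(t)\eta(t)\mid\cF_t]=V\theta_j .
\end{equation}

Let $\bar\eta:=\phi^\top G\,\E[w(t)]+\sum_i\bar h_i$, where $\bar h_i$ is the average of $h_i$ over $\Z_q$. Then $|\bar\eta|\le S$. Let $k\ge1$. In $\eta(t+k)-\bar\eta$, the terms from $w(t+k)$ and $\yy(t+k)$ have mean zero given $\cF_{t+k}$, and $\tau_j(t)$ is $\cF_{t+k}$-measurable. For the terms from $\xx(t+k)$, apply Lemma~\ref{lem:mix} at time $t+k-1$. The factor $\tau_j(t)$ is a function of $a_j(t+k-1)$ if $k=1$, and is $\cF_{t+k-1}$-measurable if $k\ge2$. In both cases,
\begin{equation}\label{eq:meank}
\big|\E[\tau_j(t)(\eta(t+k)-\bar\eta)\mid\cF_{t+k-1}]\big|\le2\nu Sq^{-N/8}\le2\nu S/\sqrt T .
\end{equation}

\textit{Step 2: Concentration.} Let $\Lambda':=\ln(NT/\alpha)$, and let $C$ denote absolute constants. Sums over $t$ run from $0$ to $T-1$, and we set $\tau_j(t)=0$ outside this range. With probability at least $1-\alpha$, the following hold for all $j$, all $0\le k<K$, and all $1\le t'<T+K$:
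\begin{align*}
\Big|\frac1T\sum_t\tau_j(t)\eta(t+k)-V\theta_j1_{\{k=0\}}\Big|&\le C\nu S\sqrt{\Lambda'/T},\\
\Big|\frac1T\sum_t\tau_j(t)\chi(t)1_{\{\|x(t)\|\le S\}}\Big|&\le C\nu S\sqrt{\Lambda'/T},\\
\Big|\sum_{i=1}^Kr'_i\tau_j(t'-i)\Big|&\le C\nu\|r'\|_2\sqrt{\Lambda'} .
\end{align*}
Each bound follows from the Azuma--Hoeffding inequality for the real and imaginary parts, and there are $O(NT)$ bounds since $K\le T$. The first uses \eqref{eq:mean0} when $k=0$. When $k\ge1$, the variable in \eqref{eq:meank} is $\cF_{t+k+1}$-measurable. After subtracting its conditional mean, it forms martingale differences along even $t$ and along odd $t$. The remaining term $\bar\eta\sum_t\tau_j(t)$ is a sum of independent centered variables. The second sum is a martingale because $x(t)$ is $\cF_t$-measurable. The third has independent centered terms.

Suppose in addition that $\|x(t)\|\le S$ for all $t\le T+K$. Insert \eqref{eq:parts} into $\hat\theta_j$, and rewrite the contribution of the middle term using
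\[
\sum_t\tau_j(t)\sum_{i=1}^Kr'_i\chi(t+i)=\sum_{t'=1}^{T+K-1}\chi(t')\sum_{i=1}^Kr'_i\tau_j(t'-i).
\]
Since $\nu S/V\le32\gamma\beta$, we obtain
\[
|\hat\theta_j-\theta_j|\le C\gamma\beta\sqrt{\Lambda'}\Big(\frac{|\lambda|+K}{\sqrt T}+\|r'\|_2\Big).
\]
We have $1\le\beta\le e^\Lambda$, $\Lambda\ge1$, and $\Lambda'\le C(1+\ln c_\lambda)\Lambda$. By the choice of $K$ and $T$, the right-hand side is less than $\gamma/2$ once $c_\lambda$ is large enough in terms of $\lambda$.

\textit{Step 3: Recovery.} The vector $E_j$ is a candidate in the third step of Algorithm 1. So $|\phi^\top(\hat E_j-E_j)|<\gamma$, and this number is zero by the definition of $\gamma$. Hence $\pi^\top\hat E_j=\pi^\top E_j$ for all $j$, that is, $\hat{\mathrm e}=\sum_i\pi_i\mathrm e'_i$. It follows that
\[
\textstyle\sum_i\pi_i\mathrm b'_i-\hat{\mathrm e}=\sk\cdot\sum_i\pi_i\mathrm a'_i .
\]
Since $\pi\ne0$ modulo $q$, the last factor is uniform in $R_q$ over the choice of $\mathbf G$. It is non-invertible with probability at most $N/q$, because $R_q$ has at most $N$ maximal ideals, each of index at least $q$. Adding the three failure probabilities proves the theorem.

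\subsection{Proof of Lemma~\ref{lem:white}}\label{app:white}

The argument of $\mathsf{bin}$ is at most $M\nu^2/4+P\ell<B$ in absolute value. Since $\|g\|_2^2=(B^2-1)/3$ and $\|D_i\|_2^2+P\ell<B$, the argument of $\mathsf{sq}$ lies in $[0,(2B^2+1)/3]$. So the algorithm is well defined, and $\|o_{i,i}\|\le5B/6$. For $j<i$,
\[
\langle W_i,W_j\rangle=\langle D_i,D_j\rangle+\textstyle\sum_{k<j}\langle z_{i,k},z_{j,k}\rangle+\langle z_{i,j},g\rangle=0,
\]
and $\|W_i\|_2=B$ by construction. In $\|W_i\|_1$, the block $g$ contributes less than $B$, the block $o_{i,i}$ at most $\sqrt\ell B$, and the rest less than $B$. This proves the first property.

Let $Z$ be the $P\times P\ell$ submatrix of $W$ formed by the blocks $z_{i,j}$. It is block lower triangular, with diagonal blocks $g^\top$ and all other entries in $\{0,\pm1\}$. The first columns of its blocks form a unimodular matrix, so $W\Z^{M+N}=\Z^P$. Since $M\ge4N$, we have $P\ell<B/10$. Hence, for every $b\in\Z^P$ with $\|b\|\le5B/6$, forward substitution with $\mathsf{bin}$ gives $s(b)\in\{0,\pm1\}^{P\ell}$ such that $Zs(b)=b$. If the first $j$ entries of $b$ vanish, so do the first $j$ blocks of $s(b)$.

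We construct short vectors in the lattice $\Omega_0:=\ker W\cap\Z^{M+N}$.
\begin{itemize}
\item Each column $b$ of $W$ outside $Z$ has $\|b\|\le5B/6$. Take the unit vector of that column, with $-s(b)$ placed in the coordinates of $Z$.
\item For each block $j$ of $Z$ and each $1\le i<\ell$, let $a$ have the entries $2$ and $-1$ in positions $i$ and $i+1$ of that block, and zeros elsewhere. The first $j$ entries of $Za$ vanish, and $\|Za\|\le3$. Take $a-s(Za)$.
\end{itemize}
These $M+N-P$ vectors are linearly independent by their triangular form, and have length at most $\varrho:=\sqrt{P\ell+5}$. Their number equals the rank of $\Omega_0$.

We use the following consequence of \cite[Lemma~3.3]{MR07} and Poisson summation. Suppose that a lattice of rank $k$ has $k$ independent vectors of length at most $\varrho$, and that $2\pi^2\varsigma^2\ge\varrho^2\ln(2k(1+1/\varepsilon))$. Then the sum of $\exp(-\|f\|_2^2/(2\varsigma^2))$ over any translate of the lattice within its span is within a factor $1\pm\varepsilon$ of a fixed number. Take $\varepsilon:=4(M+N)e^{-\kappa^2/2}$. We may assume $\varepsilon<1/2$, since the claim is otherwise trivial. The logarithm is then at most $\kappa^2/2$, so \eqref{eq:width} gives the hypothesis for $\Omega_0$.

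We conclude as in \cite{GMPW20}. For $b\in\Z^P$, the integer solutions of $Wf=b$ form a coset of $\Omega_0$. Their common component orthogonal to $\ker W$ is $W^\top b/B^2$, which has length $\|b\|_2/B$. Thus $\Pr[Wf=b]$ is proportional to $\exp(-\|b\|_2^2/(2B^2\varsigma^2))$ up to a factor $1\pm\varepsilon$. The distance from $\cD_{B\varsigma}^P$ is therefore at most $2\varepsilon$.

\subsection{Proof of Lemma~\ref{lem:hint}}\label{app:hint}

The first step follows the idea of adaptive Gaussian composition \cite{Smith22}, and the second follows \cite{KLSS23}.

\textit{Step 1: One hint suffices.} Let $\hat e:=\bar e+\mathcal N(0,\varsigma^2I)$. Let $C_i$ have the rows $c_1^\top,\dots,c_i^\top$, and put $\Sigma_i:=\varsigma^2(4A^2I-C_iC_i^\top)$. This matrix is positive definite, and $\Sigma_{i-1}$ is its leading principal submatrix. Answer the $i$-th query by $\langle c_i,\hat e\rangle+g_i$, where $g_i$ is drawn as the last coordinate of $\mathcal N(0,\Sigma_i)$ given that the earlier coordinates are $g_1,\dots,g_{i-1}$.

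Fix $\bar e$, the samples, and the coins of the algorithm. For queries fixed in advance, the first $i$ answers have the law $\mathcal N(C_i\bar e,\varsigma^2C_iC_i^\top+\Sigma_i)=\mathcal N(C_i\bar e,4A^2\varsigma^2I)$, as required. For adaptive queries, a sequence of answers determines the queries. Given $\hat e$, the density of that sequence is the same product of conditional densities as if those queries had been fixed in advance. Integrating over $\hat e$ gives the required density again. So all queries can be answered exactly from $\hat e$ alone.

\textit{Step 2: Removing the hint.} Given $\hat e$, the entries of $\bar e$ are independent, and $\bar e_i=k$ has probability proportional to $\exp(-(k-b)^2/\varsigma^2)$, where $b:=\hat e_i/2$. The distinguisher $\mathcal B$ draws $\hat e$ from its marginal law. It then adds, to the $i$-th coefficient of the first components of its samples, an integer $k'$ drawn with weight $\exp(-2(k'-b)^2/\varsigma^2)$. Uniform samples remain uniform and independent of $\hat e$. For Ring-LWE samples of width $\varsigma/2$, the new error equals $k$ with probability proportional to
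\[
\sum_{j\in\Z}e^{-2(j^2+(k-b-j)^2)/\varsigma^2}=e^{-(k-b)^2/\varsigma^2}\sum_{j\in\Z}e^{-4(j-(k-b)/2)^2/\varsigma^2}.
\]
By Poisson summation, the last sum is a constant times a factor within $1\pm2\sum_{l\ge1}e^{-\pi^2\varsigma^2l^2/4}$. Since \eqref{eq:width} implies $\varsigma\ge\kappa/2$, this factor is within $1\pm3e^{-\kappa^2/2}$. So each of the $QN$ errors is within distance $6e^{-\kappa^2/2}$ of its required conditional law. Finally, $\mathcal B$ runs the algorithm on the modified samples and answers its queries as in Step~1.

\subsection{Proof of Theorem~\ref{thm:secure}}\label{app:secure}

Write $\varepsilon_0:=e^{-\kappa^2/2}$. The pair consisting of $\CC_0$ and the mask updates is an invertible linear function of the sequence $(\CC_k)$. So we may give $\mathcal A$ all $\CC_k$ with $k<T/P$ at the outset. The experiment ends at time $T$, and no update is sent for an epoch beyond it. A run that includes this last update is the initial part of a run with horizon $T+P$.

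\textit{Step 1: Removing the truncation.} The experiment uses $Q$ encryptions of zero: $n$ for $\xx(0)$, $JT/P$ masks, and $p$ per time step for the sensor. It also uses $(p+m)T\le QN$ dithers. A centered discrete or continuous Gaussian exceeds $\kappa$ times its width in absolute value with probability at most $2\varepsilon_0$. Removing the truncation of the errors and dithers therefore changes the real experiment by at most $4QN\varepsilon_0$. From now on, the vector $\bar e$ of all error coefficients follows $\cD_\varsigma^{QN}$. Also, $w(t)=\lceil\tilde w(t)\rfloor$ and $v(t)=\lceil\tilde v(t)\rfloor$, where $\tilde w(t)$ and $\tilde v(t)$ have independent $\mathcal N(0,\varsigma_{\mathsf d}^2)$ entries.

\textit{Step 2: The virtual deadbeat controller.} With $\delta^x$ and $\delta^u$ as in \eqref{eq:delta}, define
\[
\xi(t):=\delta^x(t)+Ge(t)\ \ (t\ge0),\qquad\xi(-1):=e^{\ini},\qquad\xi(t):=0\ \ (t<-1),
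\]
and
\[
\mu(t):=\sum_{k=0}^{n-1}U_k\,\xi(t-1-k),\qquad\zeta(t):=\sum_{k=0}^{n-1}\Phi_k\,\xi(t-1-k).
\]
These are integer vectors. By \eqref{eq:deadbeat}, $\zeta(0)=e^{\ini}$ and $\zeta(t+1)=F\zeta(t)+G\mu(t)+\xi(t)$. Define the hints
\begin{equation}\label{eq:hints}
h^w(t):=-\mu(t)+\tilde w(t),\qquad h^v(t):=H\zeta(t)+\delta^u(t)+\tilde v(t).
\end{equation}
Rounding commutes with integer shifts. Hence, under the substitution $x^\circ:=x-\zeta$, the system \eqref{eq:ideal} is equivalent to
\begin{equation}\label{eq:sim}
\begin{aligned}
x^\circ(t+1)&=Fx^\circ(t)+G\big(y(t)+\lceil h^w(t)\rfloor\big),\qquad x^\circ(0)=x^{\ini},\\
u(t)&=Hx^\circ(t)+\lceil h^v(t)\rfloor\mod q .
\end{aligned}
\end{equation}
Thus $u(t)$ can be computed from the hints alone.

\textit{Step 3: The hints are bounded uniformly in $T$.} For fixed ciphertexts, each entry of $\mu(t)$ and of $H\zeta(t)+\delta^u(t)$ is an integer linear form in $\bar e$. Evaluate these forms at an arbitrary real vector $\bar e$, and take Euclidean norms over all times. Each $f_{k,i}$ is used in one epoch only, in which the $W(t)$ are orthogonal with length $B$. So Bessel's inequality gives $\|[e^{\ini};\delta^x;\delta^u]\|_2\le B\|\bar e\|_2$. Consequently $\|\xi\|_2\le(1+\|G\|_2)B\|\bar e\|_2$, and by \eqref{eq:gamma},
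\[
\|[\mu;H\zeta+\delta^u]\|_2\le\textstyle\sum_k\big(\|U_k\|_2+\|H\Phi_k\|_2\big)\|\xi\|_2+\|\delta^u\|_2\le\Gamma B\|\bar e\|_2 .
\]
This holds for every sequence of ciphertexts. Since $\varsigma_{\mathsf d}=2\Gamma B\varsigma$, the hints \eqref{eq:hints} are valid queries in Lemma~\ref{lem:hint} with $A=\Gamma B$.

\textit{Step 4: The reduction.} We describe an algorithm for Lemma~\ref{lem:hint}, with samples $\mathbf s_1,\dots,\mathbf s_Q$. To an integer linear form with coefficient vector $c=[c_1;\cdots;c_Q]$, $c_i\in\Z^N$, associate the ciphertext $\sum_ic_i^*\cdot\mathbf s_i$. If the samples are encryptions of zero, its image under $\Dec_0$ is $\langle c,\bar e\rangle\bmod q$, by \eqref{eq:star}.

The reduction builds $\xx(0)$ and all $\CC_k$ from its samples as in the scheme, and reserves a vector $\mathbf s(t)$ of $p$ samples for each time $t$. At time $t$, it receives $y(t)$ from $\mathcal A$ and proceeds as follows.
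\begin{enumerate}
\item It queries $h^w(t)$ and forms the vector $\boldsymbol\mu(t)$ of ciphertexts associated with $\mu(t)$. The coefficients of $\mu(t)$ are known, as they depend only on $W(t')$ for $t'<t$. Moreover, $\boldsymbol\mu(t)$ involves no sample $\mathbf s(t')$ with $t'\ge t$.
\item It draws $\rho(t)$ as the sensor does, and sets
\begin{equation}\label{eq:simy}
\yy(t):=\mathbf s(t)+\boldsymbol\mu(t)+\big[\,y(t)+\lceil h^w(t)\rfloor+\rho(t);\ 0\,\big],
\end{equation}
where the last term is formed for each of the $p$ components.
\item It performs the server's step to obtain $W(t)$, queries $h^v(t)$, and computes $u(t)$ from \eqref{eq:sim} modulo $q$. It gives $\yy(t)$ and $u(t)$ to $\mathcal A$.
\end{enumerate}
At the end, it returns the output of $\mathcal A$. In both cases below, $\tilde w(t)$ and $\tilde v(t)$ denote the noise in the answers to its queries.

\textit{Step 5: The samples are encryptions of zero.} Condition on the key, $\bar e$, all dithers, and everything generated before \eqref{eq:simy}. The second components of $\yy(t)$ are uniform, because those of $\mathbf s(t)$ are. The non-constant terms of $\Dec(\yy(t))$ are uniform and independent of them, because of $\rho(t)$. The constant terms are
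\[
e(t)+\mu(t)+y(t)+\big(w(t)-\mu(t)\big)=y(t)+e(t)+w(t)\mod q .
\]
Given the key, a ciphertext is determined by its second component and its decryption. So $\yy(t)$ has exactly the conditional law of the real sensor's ciphertext. By Step~2, $u(t)$ is exactly the real actuator's output. The reduction therefore reproduces the experiment of Step~1.

\textit{Step 6: The samples are uniform.} Each ciphertext given to $\mathcal A$ is a previously unused uniform sample plus a term independent of that sample. Hence these ciphertexts are jointly uniform, and independent of $\bar e$, the dithers, and the coins of $\mathcal A$. The identities of Step~2 still hold, so $u(t)$ obeys \eqref{eq:ideal} with \eqref{eq:delta}.

Condition on all these ciphertexts, which determine every $W(t)$. The variables $e^{\ini}$, $e(t)$, $w(t)$, $v(t)$, and $f_{k,i}$ remain mutually independent with their original laws. Apply the second property of Lemma~\ref{lem:white} to each of the $(n+m)T/P$ vectors $f_{k,i}$. It replaces all entries of $\delta^x(t)$ and $\delta^u(t)$ by independent samples of $\cD_{B\varsigma}$, at a total cost of
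\[
8(n+m)(M+N)(T/P)\,\varepsilon_0=8JN(T/P)\,\varepsilon_0\le8QN\varepsilon_0 .
\]
The result is the ideal experiment.

Lemma~\ref{lem:hint} bounds the gap between Steps~5 and~6 by $\Adv_{Q,\varsigma/2}(\mathcal B)+6QN\varepsilon_0$. Adding $4QN\varepsilon_0$ from Step~1 and $8QN\varepsilon_0$ from Step~6 proves the theorem.

\end{document}
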